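# What survives dequantization in spectral proper orthogonal decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum spectral proper orthogonal decomposition (SPOD) applies a Fourier transform of size $N$ to a data array and analyses the resulting cross-spectral density $\sigma$. Its known dequantization needs every time series to be Fourier-sparse. We drop this assumption and characterize what sample-and-query algorithms can learn about $\sigma$. Consider any statistic of $\sigma$, linear or not, that is independent of the spatial basis and can be estimated on all inputs from $n$ copies of the data state. We prove that its classical query complexity lies between $\kappa$ and $\kappa^4$, where $\kappa$ is defined from two-point correlations alone. This holds up to $\mathrm{poly}(n,\log N)$ factors and a constant-factor change in accuracy, for any number of variables. Similar bounds hold for noise-tolerant promise problems in few variables, where both exponents are optimal. Every such statistic that depends only on the SPOD energies needs just $\mathrm{poly}(n,\log N)$ classical queries. In contrast, at a sufficiently small fixed accuracy, the isotropic energy spectrum of a field on a $K^d$ grid, $d\ge2$, takes $O(1)$ quantum copies and $\tilde\Theta(K^{(d-1)/2})$ classical queries in the worst case. A standard turbulence statistic thus keeps an exponential quantum query advantage against dequantization.

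## 1 Motivation

Spectral proper orthogonal decomposition ranks the coherent structures of a stationary flow by energy, one frequency at a time [1, 2]. Along homogeneous directions the same construction applies to wavenumbers. Bins are often pooled, either into frequency bands [3] or into the spherical shells that define the energy spectrum of turbulence [4].

To cover these cases together, we let the transformed variable range over a finite abelian group $G$ of order $N$, with characters $\chi_k$. The input is an array $Q\in\mathbb R^{M\times L\times G}$ with $M$ variables, $L$ blocks and $\|Q\|_F=1$. Put $(\hat Q_k)_{ml}=N^{-1/2}\sum_tQ_{mlt}\overline{\chi_k(t)}$. The cross-spectral density is

$$\sigma_Q=\bigoplus_kC_k,\qquad C_k=\hat Q_k\hat Q_k^\dagger ,$$

and its eigenvalues are the SPOD energies.

Erle, Halpenny, Mengaldo and Luongo [5] prepare $\sigma_Q$ from the state $|Q\rangle=\sum Q_{mlt}|m,l,t\rangle$ with one quantum Fourier transform, and extract its dominant eigenvalues at polylogarithmic cost. They match this scaling with classical sample-and-query (SQ) access when every series $Q_{ml*}$ is Fourier-sparse. They also ask at what cost SQ access passes through the Fourier transform. Without sparsity, two questions remain.

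First, which statistics of $\sigma_Q$ can be dequantized? Low-rank linear algebra is well understood [6, 7, 8], including tight polynomial gaps for several sampling tasks [9]. Those algorithms need SQ access to the matrix being decomposed, which the Fourier transform does not preserve. On the Fourier side there are simulation results for sparse outputs or sparse post-processing [10, 11, 12], and there are particular hard problems, such as Simon's problem and Forrelation [13, 14]. These do not give a criterion for a general nonlinear statistic.

Second, does any statistic in actual use keep an exponential advantage? Quantum fluid algorithms already read out the energy spectrum by Fourier sampling [15], but we know of no SQ lower bound for this task. The closest analogue is the hidden radius problem over finite fields [16].

We address both questions. In Section 2.1 we bound the complexity of promise problems about $\sigma_Q$ from both sides by a *correlation adversary* $\kappa$, with losses polynomial in $M$. In Section 2.2 we remove the dependence on $M$ for basis-independent statistics that are easy for a quantum computer. This gives a necessary and sufficient condition for their dequantization in query complexity. Section 2.3 dequantizes the SPOD energies without sparsity. Section 2.4 shows that pooling wavenumbers into shells creates an exponential advantage, and finds its exact exponent. Section 2.5 proves that the exponents of Section 2.1 are optimal.

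The definition of $\kappa$ and the algorithm that learns from failed tests follow Feldman's characterization of *statistical* queries [17]. We show that they also govern algorithms that see the raw data. The lower bound uses Gaussian interpolation and a level-two estimate for decision trees, as in work on Forrelation [18, 19, 20], proved here by the method of mixtures [21]. Row sampling goes back to [22], and the frequency search adapts [11, 23].

## 2 Results

Let $\mathcal S_M$ be the compact convex set of block-diagonal density matrices $\bigoplus_kC_k$ with $M\times M$ blocks and $C_{-k}=\overline{C_k}$. These are exactly the cross-spectral densities of real arrays, as one sees by taking $\hat Q_k=C_k^{1/2}$. The two-point correlation at lag $h\in G$ is the real matrix

$$R_\sigma(h)=\sum_k\chi_k(h)C_k,\qquad R_{\sigma_Q}(h)_{mm'}=\sum_{l,t}Q_{m,l,t+h}Q_{m'lt}.$$

Write $\Delta_h(\sigma,\sigma')=\|R_\sigma(h)-R_{\sigma'}(h)\|_F$. The triangle inequality and Parseval's identity give

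$$\Delta_h(\sigma,\sigma')\le\|\sigma-\sigma'\|_1\le2,\qquad \frac1N\sum_h\Delta_h(\sigma,\sigma')^2=\|\sigma-\sigma'\|_F^2.\tag{1}$$

For $\mathcal A\subseteq\mathcal S_M$, let $\mathcal A^\zeta$ consist of the $\sigma\in\mathcal S_M$ with $\|\sigma-\sigma'\|_1\le\zeta$ for some $\sigma'\in\mathcal A$. Tildes hide factors polylogarithmic in $N$, the inverse accuracy and the displayed parameters.

**Problem 1 (Decision).** *Given nonempty $\mathcal A,\mathcal B\subseteq\mathcal S_M$ and the promise $\sigma_Q\in\mathcal A\cup\mathcal B$, decide which set contains $\sigma_Q$.*

**Problem 2 (Estimation).** *Given a statistic $F$, estimate $F(\sigma_Q)$ to additive error $\epsilon$.*

**Problem 3 (Band SPOD).** *Given a partition of the frequencies into bands $\Omega$, estimate every eigenvalue of every $C_\Omega=\sum_{k\in\Omega}C_k$ to additive error $\epsilon$. Estimates are labelled by their band, and those not listed are read as zero.*

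With singleton bands, Problem 3 asks for the energies and frequencies that are certified in [5].

**Assumption 1 (Access).** *In one query, a classical algorithm may read an entry $Q_{mlt}$, or a norm $\|Q_{m**}\|$ or $\|Q_{ml*}\|$. It may instead sample $m$, or $l$ given $m$, or $t$ given $(m,l)$, from the distribution $Q_{mlt}^2$.*

We write $T(\mathcal A,\mathcal B)$ and $T_\epsilon(F)$ for the number of queries needed to solve Problems 1 and 2 with probability $2/3$. Both are worst-case over $L$, and the second is also worst-case over $M$. An unsolvable problem has $T=\infty$.

**Assumption 2 (Quantum-estimable statistic).** *The statistic $F$ takes values in $[0,1]$ and is defined on the cross-spectral densities of all normalized complex arrays over $G$. It is unchanged when every $C_k$ is replaced by $UC_kU^\dagger$, for one isometry $U$. For each $M$ and $L$, some measurement on $|Q\rangle^{\otimes n}$ returns $F(\sigma_Q)$ to within $\epsilon$ with probability at least $0.99$, for every $Q$.*

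An algorithm that makes $q$ queries to an arbitrary state-preparation unitary and its inverse can be simulated to any constant error with $O(q^2)$ copies [24, Theorem 1.5]. Counting copies therefore loses only a polynomial.

**Definition (Correlation adversary).** *Set*

$$\kappa(\mathcal A,\mathcal B)=\sup_{\mu,\mu'}\Big(\max_{h\in G}\ \mathbb E_{\sigma\sim\mu,\ \sigma'\sim\mu'}\,\Delta_h(\sigma,\sigma')^2\Big)^{-1/2},$$

*where $\mu,\mu'$ are finitely supported distributions on $\mathcal A,\mathcal B$, and $\sigma,\sigma'$ are independent.*

By (1), $\kappa\ge1/2$.

### 2.1 The correlation adversary

We first show that $\kappa$ is a lower bound. The plan is to treat entry queries to Gaussian data, and then to normalize the data so that SQ access reduces to entry queries. We write $W_S$ for the principal submatrix of $W$ on $S$.

**Lemma 1.** *Let $W$ be a real symmetric $D\times D$ matrix and $\theta>0$. A process selects distinct indices $i_1,i_2,\dots$ and observes $g_t$ after selecting $i_t$. The past determines $i_t$ and the decision to stop. Given the past, $g_t$ is a centred Gaussian of variance at most $1$. If the selected set $S$ always satisfies $\|W_S\|_F^2\le\theta$, then*

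$$\mathbb E\sum_t\Big(\sum_{s<t}W_{i_ti_s}g_s\Big)^2\le8\theta\log(1+D).$$

*Proof.* Put $A_t(i)=\sum_{s\le t}W_{ii_s}g_s$ and $B_t(i)=\sum_{s\le t}W_{ii_s}^2$, both frozen when the process stops. For each real $u$, the process $\exp(uA_t(i)-u^2B_t(i)/2)$ is a supermartingale. Averaging over $u\sim\mathcal N(0,1/b)$ with $b=\theta/D$ gives

$$\mathbb E\left[\sqrt{\frac b{b+B_t(i)}}\,\exp\frac{A_t(i)^2}{2(b+B_t(i))}\right]\le1.$$

Let $\Xi$ be the sum of the bracketed variables over all $i$ and $0\le t<D$. Then $\Xi\ge1$ and $\mathbb E\,\Xi\le D^2$. Since $B_{t-1}(i_t)\le\theta$,

$$A_{t-1}(i_t)^2\le\big(b+B_{t-1}(i_t)\big)\big(2\log\Xi+\log(1+D)\big).$$

The first factors sum to at most $3\theta/2$, and $\mathbb E\log\Xi\le2\log D$ by Jensen's inequality. ∎

**Lemma 2.** *Let $Y^0$ and $Y^\omega$, $\omega\sim\mu$, be centred Gaussian vectors in $\mathbb R^D$. Suppose that $W^\omega=\mathrm{Cov}\,Y^\omega-\mathrm{Cov}\,Y^0$ satisfies $\mathbb E_\mu(W^\omega_{ij})^2\le\delta^2$ for all $i,j$. Let $\xi$ be an independent standard Gaussian vector and $\beta>0$. For an absolute constant $c>0$, an adaptive algorithm reading*

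$$T'\le\frac{c\beta}{\delta\sqrt{\log(1+D)}}$$

*coordinates accepts $Y^0+\sqrt\beta\,\xi$ and the mixture $Y^\omega+\sqrt\beta\,\xi$ with probabilities that differ by at most $1/25$.*

*Proof.* We may take the algorithm to be deterministic, with output $f\in\{0,1\}$. Fix $\omega$, write $W=W^\omega$, and suppose first that the set $S$ of coordinates read always satisfies $\|W_S\|_F^2\le\theta$.

The function $\phi(y)=\mathbb E f(y+\sqrt\beta\,\xi)$ is smooth with bounded derivatives. Gaussian interpolation, with $Y^0$ and $Y^\omega$ independent, gives

$$\mathbb E\phi(Y^\omega)-\mathbb E\phi(Y^0)=\frac12\int_0^1\mathbb E\sum_{i,j}W_{ij}\,\partial_{ij}\phi\big(\sqrt s\,Y^\omega+\sqrt{1-s}\,Y^0\big)\,ds.$$

Moreover $\partial_{ij}\phi(y)=\beta^{-1}\mathbb E[f\cdot(\xi_i\xi_j-\mathbf 1_{i=j})]$. For fixed $y$, the unread coordinates of $\xi$ remain independent standard Gaussians given the transcript. Thus only $i,j\in S$ contribute, and $\sum W_{ij}\partial_{ij}\phi(y)=\beta^{-1}\mathbb E[fV]$, where

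$$V=\sum_t\Big(2g_t\sum_{s<t}W_{i_ti_s}g_s+W_{i_ti_t}(g_t^2-1)\Big),\qquad g_t=\xi_{i_t}.$$

The summands are martingale differences, so Lemma 1 gives $\mathbb EV^2\le32\theta\log(1+D)+2\theta$. The two acceptance probabilities therefore differ by at most $3\beta^{-1}\sqrt{\theta\log(1+D)}$. Choose $\theta$ to make this $1/50$.

Now take a general algorithm. For each $\omega$, truncate it so that it rejects instead of making a query that would push $\|W^\omega_S\|_F^2$ above $\theta$. Applying the bound above to the truncated algorithm gives, for the original one,

$$\Pr\nolimits_\omega[\text{accept}]\ge\Pr\nolimits_0[\text{accept}]-\Pr\nolimits_0\big[\|W^\omega_S\|_F^2>\theta\big]-1/50.$$

Under $\Pr_0$ the set $S$ does not depend on $\omega$. By Markov's inequality, the middle term averages to at most $T'^2\delta^2/\theta$, which is at most $1/50$ for small $c$. Exchanging acceptance and rejection finishes the proof. ∎

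Exact norm queries could reveal more than entries do, since each depends on a whole series. The next construction makes every norm a function of a few entries.

Fix $\zeta\in(0,1]$ and put

$$\eta=\zeta/400,\qquad\beta=\eta^2/M,\qquad L=\lceil M/\eta^2\rceil,\qquad J=\lceil48/\eta^4\rceil.$$

For $\sigma\in\mathcal S_M$, let $Y$ be the centred Gaussian array with $L$ independent blocks and $\mathbb E\,Y_{mlt}Y_{m'lt'}=R_\sigma(t-t')_{mm'}$. This covariance is positive semidefinite because every $C_k$ is. Set $X^\sigma=Y+\sqrt\beta\,\xi$.

**Lemma 3.** *There is a randomized map $X\mapsto Q$, independent of $\sigma$, such that $T$ SQ queries to $Q$ can be simulated exactly by reading $2J(ML+T)$ entries of $X$. For $X=X^\sigma$, it gives $\|\sigma_Q-\sigma\|_1\le\zeta$ with probability at least $19/20$.*

*Proof.* Partition $G$ uniformly at random into cells of prescribed sizes between $J$ and $2J$, using a single cell if $N<J$. For each series $X_{ml*}$, let $a_i$ be its mean square on cell $i$. Multiply its entries in cell $i$ by $\sqrt{a_1/a_i}$. Call the resulting array $Z$ and put $Q=Z/\|Z\|_F$.

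Reading the first cell of every series determines all norms, and hence the distribution of $(m,l)$. An entry of $Q$ needs one more cell. To sample $t$ given $(m,l)$, choose a cell with probability proportional to its size, read it, and sample within it. This proves the first claim.

For any array $A$, let $|A|=\|A\|_F/\sqrt{LN}$, and let $\sigma[A]$ be the unnormalized cross-spectral density of $A/\sqrt{LN}$. Block $k$ of $\sigma[Y]$ is an average of $L$ independent matrices $yy^\dagger$, where $y$ is Gaussian and $\mathbb E\,yy^\dagger=C_k$. Using $\mathbb E\|y\|^4\le3(\operatorname{tr}C_k)^2$ and $\|\cdot\|_1\le\sqrt M\|\cdot\|_F$ in each block, we get

$$\mathbb E\|\sigma[Y]-\sigma\|_1\le\sqrt{3M/L}\le2\eta.$$

Let $v_m$ be the variance of $X_{mlt}$, so $\sum_mv_m=1+\eta^2\le2$. Each cell is a uniform sample without replacement. Comparing $a_1$ and $a_i$ with the mean square of the whole series gives

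$$\mathbb E(\sqrt{a_1}-\sqrt{a_i})^2\le\mathbb E|a_1-a_i|\le2v_m\sqrt{3/J}.$$

Hence $\mathbb E|Z-X|^2\le\eta^2$. Also $\mathbb E|X-Y|^2=\eta^2$ and $\mathbb E|Y|^2=1$. Since $\sigma[A]$ is the image of $|A\rangle\langle A|/(LN)$ under a quantum channel,

$$\mathbb E\|\sigma[Z]-\sigma[Y]\|_1\le\mathbb E\big[|Z-Y|\,(|Z|+|Y|)\big]\le8\eta.$$

Normalizing the trace at most doubles the distance to $\sigma$. So $\mathbb E\|\sigma_Q-\sigma\|_1\le20\eta$, and Markov's inequality applies. ∎

**The lower bound.** Take $\mu,\mu'$ on $\mathcal A,\mathcal B$ with $\max_h\mathbb E\Delta_h(\sigma,\sigma')^2\le\delta^2$, and let $\sigma_0$ be the mean of $\mu'$. By independence,

$$\mathbb E\Delta_h(\sigma,\sigma')^2=\mathbb E\Delta_h(\sigma,\sigma_0)^2+\mathbb E\Delta_h(\sigma',\sigma_0)^2.$$

So Lemma 2, with $D=MLN$, compares each of the mixtures $X^\sigma$ and $X^{\sigma'}$ with $X^{\sigma_0}$.

By Lemma 3, a $T$-query algorithm for $(\mathcal A^\zeta,\mathcal B^\zeta)$ separates these mixtures with advantage at least $1/3-1/10>2/25$. It reads at most $4JMLT$ entries, since $T\ge1$. Therefore

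$$T=\Omega\Big(\frac{\zeta^8}{M^3\,\delta\sqrt{\log(2MN/\zeta)}}\Big).\tag{2}$$

**The upper bound.** Let $\kappa=\kappa(\mathcal A,\mathcal B)$ be finite. To estimate one correlation, sample $(m,l,t)$, read the vectors $x=Q_{*lt}$ and $y=Q_{*,l,t+h}$, and return $yx^{\mathsf T}/\|x\|^2$. This matrix has mean $R_{\sigma_Q}(h)$ and expected squared Frobenius norm at most $1$. A median of means gives error $u$ with $\tilde O(M/u^2)$ queries.

For any hypothesis $\sigma_0\in\mathcal S_M$, define $\delta_{\mathcal A}^2=\inf_\mu\max_h\mathbb E_\mu\Delta_h(\sigma,\sigma_0)^2$ over distributions on $\mathcal A$, and define $\delta_{\mathcal B}$ likewise. The triangle inequality gives $\delta_{\mathcal A}+\delta_{\mathcal B}\ge1/\kappa$. By the minimax theorem, there are a class $\mathcal C\in\{\mathcal A,\mathcal B\}$ and a distribution $\nu$ on $G$ with

$$\mathbb E_{h\sim\nu}\Delta_h(\sigma,\sigma_0)^2\ge\frac1{4\kappa^2}\qquad\text{for all }\sigma\in\mathcal C.$$

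Put $u_j=2^{-j}$ for $0\le j\le j_*=\lceil\log_24\kappa\rceil$. By (1), $\Delta_h^2\le u_{j_*}^2+4\sum_ju_j^2\,\mathbf 1[\Delta_h>u_j]$. Thus each $\sigma\in\mathcal C$ has a scale $j$ with

$$\Pr_{h\sim\nu}[\Delta_h(\sigma,\sigma_0)>u_j]\ge\frac3{64\kappa^2u_j^2(j_*+1)}.\tag{3}$$

The algorithm maintains a compact convex set $\mathcal K$, initially $\mathcal S_M$, and repeats the following round.

1. Let $\sigma_0$ maximize the von Neumann entropy $\mathsf S$ on $\mathcal K$. Find its $\mathcal C$ and $\nu$.
2. For each $j$, draw $\tilde O(\kappa^2u_j^2)$ lags from $\nu$ and estimate their correlations to error $u_j/3$.
3. If some estimate $\tilde R$ is farther than $2u_j/3$ from $R_{\sigma_0}(h)$, intersect $\mathcal K$ with $\{\sigma:\|R_\sigma(h)-\tilde R\|_F\le u_j/3\}$. Otherwise stop and output the class other than $\mathcal C$.

A round costs $\tilde O(M\kappa^2)$ queries. With high probability all estimates are accurate, so $\sigma_Q$ stays in $\mathcal K$. By (3), with high probability the algorithm does not stop in a round where $\sigma_Q\in\mathcal C$. Its answer is therefore correct.

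After a cut, the new maximizer $\sigma_1$ satisfies $\|\sigma_1-\sigma_0\|_1\ge u_j/3\ge1/(24\kappa)$ by (1). The midpoint of $\sigma_0$ and $\sigma_1$ lies in the old set. Pinsker's inequality, applied to each of them against the midpoint, gives

$$\mathsf S(\sigma_0)\ge\mathsf S\Big(\frac{\sigma_0+\sigma_1}2\Big)\ge\frac{\mathsf S(\sigma_0)+\mathsf S(\sigma_1)}2+\frac18\|\sigma_1-\sigma_0\|_1^2.$$

The entropy thus falls by at least $(48\kappa)^{-2}$ at each cut, so there are $O(\kappa^2\log(2MN))$ rounds. Together with (2), this proves the following.

**Result 1 (Correlation adversary).** *For every finite abelian group, all nonempty $\mathcal A,\mathcal B\subseteq\mathcal S_M$ and all $\zeta\in(0,1]$,*

$$T(\mathcal A,\mathcal B)=\tilde O\big(M\,\kappa(\mathcal A,\mathcal B)^4\big),\qquad T(\mathcal A^\zeta,\mathcal B^\zeta)=\tilde\Omega\big(\zeta^8M^{-3}\,\kappa(\mathcal A,\mathcal B)\big).$$

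### 2.2 A criterion for dequantization

We now answer the first question. Result 1 loses powers of $M$ and requires tolerance to noise. Under Assumption 2, the quantum algorithm itself removes both restrictions.

We use one observation twice. Suppose a measurement returns $f$ on one state and $f'$ on another, each to within $\epsilon$ with probability $0.99$. If the states have trace distance below $0.98$, then $|f-f'|\le2\epsilon$.

**Tolerance is automatic.** Let $\|\sigma-\sigma'\|_1\le1/(4n)$, and realize both densities with $\hat Q_k=C_k^{1/2}$. The Powers–Størmer inequality gives $\|Q-Q'\|_F^2\le\|\sigma-\sigma'\|_1$. The $n$-copy states therefore have trace distance at most $\sqrt n\,\|Q-Q'\|_F\le1/2$. Hence

$$\|\sigma-\sigma'\|_1\le\frac1{4n}\quad\Longrightarrow\quad|F(\sigma)-F(\sigma')|\le2\epsilon.\tag{4}$$

**Few variables suffice.** Let $M_0=100n^2$ and $w_m=\|Q_{m**}\|^2$. Sample $m_1,\dots,m_{M_0}$ independently from $w$, and set $Q'_{a**}=Q_{m_a**}/\sqrt{M_0w_{m_a}}$. After these samples and their norms are obtained, each SQ query to $Q'$ costs $O(1)$ queries to $Q$. We claim that

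$$\Pr\big[|F(\sigma_{Q'})-F(\sigma_Q)|\le2\epsilon\big]\ge0.97.\tag{5}$$

Pad both arrays with zeros to the same number of variables. Let $\rho,\rho'$ be the states obtained by tracing out the variable register. Expand $\rho'^{\otimes n}$ as an average over tuples $(a_1,\dots,a_n)$. Every tuple with distinct entries has expectation $\rho^{\otimes n}$. So $\mathbb E\rho'^{\otimes n}$ is within trace distance $n^2/(2M_0)=1/200$ of $\rho^{\otimes n}$.

We use the random purification channel [24, Lemma 2.11]. For a purifying register of dimension $r$, this single channel maps $\rho^{\otimes n}$, for every $\rho$ of rank at most $r$, to $n$ copies of a common Haar-random purification of $\rho$. Purifications differ by a unitary on the variable register, which leaves $F$ unchanged.

Composing the channel with the measurement of Assumption 2 thus estimates $F(\sigma_Q)$ from $\rho^{\otimes n}$, and $F(\sigma_{Q'})$ from $\rho'^{\otimes n}$. Run it on $\rho'^{\otimes n}$ with $Q'$ random. The outcome is within $\epsilon$ of $F(\sigma_{Q'})$ with probability at least $0.99$, and within $\epsilon$ of $F(\sigma_Q)$ with probability at least $0.985$. This proves (5).

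Now define

$$\kappa_\alpha(F)=\sup_a\ \kappa\big(\{\sigma\in\mathcal S_{M_0}:F(\sigma)\le a\},\ \{\sigma\in\mathcal S_{M_0}:F(\sigma)\ge a+\alpha\}\big).$$

The supremum is over those $a$ for which both sets are nonempty, and is $0$ if there are none.

For an upper bound, apply Result 1 to $Q'$ with $\alpha=\epsilon$ inside a binary search. Each amplified call shrinks an interval of length $\ell$ containing $F(\sigma_{Q'})$ to length $(\ell+\epsilon)/2$. After $O(\log(1/\epsilon))$ calls the midpoint is within $\epsilon$ of $F(\sigma_{Q'})$, and by (5) within $3\epsilon$ of $F(\sigma_Q)$.

For a lower bound, take $\alpha=7\epsilon$ and $\zeta=1/(4n)$. By (4), the values of $F$ on the two $\zeta$-neighbourhoods are at least $3\epsilon$ apart. An $\epsilon$-estimate distinguishes them, so Result 1 applies.

**Result 2 (Dequantization criterion).** *Under Assumption 2,*

$$T_{3\epsilon}(F)=\tilde O\big(n^2(1+\kappa_\epsilon(F)^4)\big),\qquad T_\epsilon(F)=\tilde\Omega\big(n^{-14}\kappa_{7\epsilon}(F)\big).$$

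*In particular, suppose a family of statistics satisfies Assumption 2 with $n=\mathrm{polylog}\,N$ for every constant $\epsilon$. It has classical query complexity $\mathrm{polylog}\,N$ at every constant accuracy if and only if $\kappa_\epsilon(F)\le\mathrm{polylog}\,N$ for every constant $\epsilon$.*

The distributions in the definition of $\kappa$ cannot be replaced by single densities, as a variant of Simon's problem shows. Take $G=\mathbb F_2^{2b}$ with a symplectic form, $\chi_k(h)=(-1)^{[k,h]}$, and $p_k=\operatorname{tr}C_k$. Let $F$ be the probability that two independent samples from $p$ satisfy $[k,k']=0$. With $R_p=\operatorname{tr}R_\sigma$,

$$F(p)-F(p')=\tfrac12\sum_k(p_k+p'_k)\big(R_p(k)-R_{p'}(k)\big).$$

So any two spectra that $F$ separates are equally well separated at some lag. Now compare the uniform spectrum, where $F=1/2+1/(2N)$, with the uniform spectrum on a random Lagrangian subspace, where $F=1$. At a given nonzero lag their correlations differ, by $1$, with probability only $1/(\sqrt N+1)$. Hence $\kappa_{1/4}(F)\ge N^{1/4}$.

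### 2.3 Dequantized SPOD without sparsity

**Functions of the energies.** Suppose that $F$ satisfies Assumption 2 and depends only on the multiset of nonzero eigenvalues of $\sigma$. We show that $\kappa_{3\epsilon}(F)\le20n^2$.

Let $\|\sigma-\sigma'\|_F\le1/(20n^2)$. By the Hoffman–Wielandt inequality, the decreasingly sorted spectra satisfy $\|\lambda-\lambda'\|_2\le1/(20n^2)$. Let $|u\rangle$ be the uniform superposition over $G$, and consider

$$\sum_i\sqrt{\lambda_i}\,e^{\mathrm i\vartheta_i}\,|\pi(i)\rangle|\pi(i)\rangle|u\rangle$$

with uniformly random phases $\vartheta_i$ and a uniformly random permutation $\pi$. This state always has statistic $F(\sigma)$. Its averaged $n$-copy state can be prepared from $n$ classical samples from $\lambda$, knowing only which samples coincide.

Merge all indices $i>100n^2$ into one symbol. By Cauchy–Schwarz, the merged versions of $\lambda$ and $\lambda'$ are within total variation distance $1/(2n)$. Under either spectrum, two of the $n$ samples share an index $i>100n^2$ with probability at most $1/200$. The two averaged $n$-copy states are therefore within trace distance $0.51$, and $|F(\sigma)-F(\sigma')|\le2\epsilon$.

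Any pair separated by $3\epsilon$ thus has $\|\sigma-\sigma'\|_F>1/(20n^2)$. Parseval's identity in (1) gives the claimed bound on $\kappa_{3\epsilon}(F)$, and Result 2 applies at accuracy $3\epsilon$.

**Band energies.** For Problem 3 there is a direct algorithm. Suppose every band has at most $B$ frequencies, and put $b=\lceil\sqrt B\rceil$. Let $P_{t't}=N^{-1}\sum_{k\in\Omega}\chi_k(t'-t)$, an orthogonal projection of rank $|\Omega|$.

For real unit vectors $x,y$, draw $b$ indices $t$ from $x_t^2$ and $b$ indices $t'$ from $y_{t'}^2$. Let $U(x,y)$ be the average of $P_{t't}/(x_ty_{t'})$ over all $b^2$ pairs. Then $\mathbb EU=y^{\mathsf T}Px$. Grouping pairs of terms by the samples they share gives

$$\mathbb E|U|^2\le|y^{\mathsf T}Px|^2+\frac{\|Px\|^2+\|P^{\mathsf T}y\|^2}b+\frac{\|P\|_F^2}{b^2}\le4.$$

To estimate $(C_\Omega)_{mm'}$, sample $l$ given $m'$ and put $x=Q_{ml*}$, $y=Q_{m'l*}$. Return $w_{m'}(\|x\|/\|y\|)\,U(x/\|x\|,y/\|y\|)$, or $0$ if $x=0$. This estimator is unbiased, with second moment at most $4w_mw_{m'}$. Hence $\tilde O(b/\epsilon^2)$ queries give error $\frac\epsilon2\sqrt{w_mw_{m'}}$.

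Next sample $s=\tilde O(\epsilon^{-2})$ variables $m_a$ from $w$, and form

$$\Gamma_{aa'}=\frac{(C_\Omega)_{m_am_{a'}}}{s\sqrt{w_{m_a}w_{m_{a'}}}}.$$

Let $v_m$ be row $m$ of $V=[\hat Q_k]_{k\in\Omega}$, so that $C_\Omega=VV^\dagger$ and $\|v_m\|^2\le w_m$. The matrix $\Gamma$ has the same nonzero eigenvalues as $s^{-1}\sum_av_{m_a}^\dagger v_{m_a}/w_{m_a}$. The latter is an average of independent matrices with mean $V^\dagger V$ and Frobenius norm at most $1$. By McDiarmid's inequality it is within $\epsilon/2$ of its mean with high probability.

Estimating the entries of $\Gamma$ adds at most $\epsilon/2$ in operator norm, so Weyl's inequality gives all eigenvalues to within $\epsilon$. The queries do not depend on $\Omega$. A union bound therefore covers all bands with the same $\tilde O(\sqrt B\,\epsilon^{-6})$ queries.

**Finding the frequencies.** For singleton bands in $G=\mathbb Z_N$, we can also avoid examining every frequency. Let $p_k=\operatorname{tr}C_k$. For $H=1,2,4,\dots$ and $\vartheta\in H^{-1}\mathbb Z/\mathbb Z$, define

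$$E(H,\vartheta)=\sum_kp_k\Big|\frac1H\sum_{h=0}^{H-1}e^{2\pi\mathrm ih(k/N-\vartheta)}\Big|^2.$$

For each $H$ these numbers sum to $1$. If $\vartheta$ is a grid point nearest to $k/N$, then $E(H,\vartheta)\ge0.4\,p_k$. For uniform $0\le h,h'<H$ and a sampled $(m,l,t)$, the variable $e^{-2\pi\mathrm i(h-h')\vartheta}Q_{m,l,t+h-h'}/Q_{mlt}$ has mean $E(H,\vartheta)$ and second moment at most $1$.

Start with $H=1$ and $\vartheta=0$. Estimate each candidate to error $\epsilon/10$, and keep it if the estimate is at least $0.3\epsilon$. At most $5/\epsilon$ candidates survive. For each survivor, pass $\vartheta$ and $\vartheta\pm1/(2H)$ to level $2H$.

By induction, the nearest grid points of every $k$ with $p_k\ge\epsilon$ survive. Once $H>N$, rounding $N\vartheta$ identifies $k$. We then diagonalize $\Gamma$ for these $O(1/\epsilon)$ frequencies and report zero for the others.

**Result 3 (No sparsity needed).** *The following hold for arbitrary data.*

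1. *If $F$ satisfies Assumption 2 and depends only on the multiset of nonzero SPOD energies, then $T_{9\epsilon}(F)=\tilde O(n^{10})$.*
2. *Problem 3 with bands of size at most $B$ can be solved with $\tilde O(\sqrt B\,\epsilon^{-6})$ queries.*
3. *For singleton bands in $\mathbb Z_N$, it can be solved with $\tilde O(\epsilon^{-7})$ queries and arithmetic operations.*

### 2.4 Isotropic SPOD

We now answer the second question. Fix $d\ge2$ and let $G=\mathbb Z_K^d$, with wavenumbers in $(-K/2,K/2]^d$. The bands are the shells $\Omega_j=\{k:j\le|k|<j+1\}$. For $M=1$, Problem 3 asks for the usual energy spectrum. Put $\gamma=(d-1)/2$ and $q=\lceil\gamma\rceil=\lfloor d/2\rfloor$.

**Upper bounds.** Comparing volumes gives $|\Omega_j|=O(K^{d-1})$. So Result 3 uses $\tilde O(K^\gamma)$ classical queries at fixed accuracy.

A quantum algorithm applies the Fourier transform and measures $\lfloor|k|\rfloor$. It obtains $j$ with probability $\operatorname{tr}C_{\Omega_j}$, and the variable register is left in the state $C_{\Omega_j}/\operatorname{tr}C_{\Omega_j}$. With $\mathrm{poly}(1/\epsilon)$ copies it estimates all these probabilities. Only $O(1/\epsilon)$ shells, and $\lceil1/\epsilon\rceil$ eigenvalues in each, then need a nonzero estimate.

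Weak Schur sampling on $n$ copies estimates the $i$ largest eigenvalues of a state with expected $\ell_1$ error $O(i/\sqrt n)$, in any dimension [25]. It uses $\mathrm{poly}(n,\log M)$ gates [26]. Applying it to each of these shells solves the problem.

**Two spectra with nearly equal correlations.** Let $j=\lfloor K/4\rfloor$, and fix a smooth nonzero $\psi\ge0$ supported in $(0,1)$. On $\mathbb R^d$ define

$$v_a(k)=\psi(|k|-j-a),\qquad v=\sum_{a=0}^q(-1)^a\binom qa v_a.$$

Let $\hat\omega(r)$ be the Fourier transform of surface measure on the unit sphere, evaluated at radius $r$. By stationary phase [27, Section 1.2], for $r\ge1$ we have

$$\hat\omega(r)=\sum_\pm e^{\pm2\pi\mathrm ir}b_\pm(r),\qquad b_\pm^{(i)}(r)=O_i(r^{-\gamma-i}).$$

In particular, each derivative of $\hat\omega$ is $O((1+r)^{-\gamma})$. In polar coordinates,

$$\hat v_a(x)=\int\psi(u)\,\Psi_x(j+a+u)\,du,\qquad\Psi_x(r)=r^{d-1}\hat\omega(r|x|).$$

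For $|x|\ge1$, integrating by parts $d+1$ times gives $\hat v_a(x)=O(K^\gamma|x|^{-d-1})$. For $|x|\le1$, the alternating sum is a $q$-th finite difference of $\Psi_x$. It is bounded by the supremum over $j\le r\le j+q+1$ of

$$|\Psi_x^{(q)}(r)|=O\big(j^{d-1}(|x|+1/j)^q(1+j|x|)^{-\gamma}\big)=O(K^\gamma),$$

where we used $q\ge\gamma$. Poisson summation now yields, uniformly in $h$,

$$\sum_{k\in\mathbb Z^d}v(k)e^{2\pi\mathrm ik\cdot h/K}=O(K^\gamma),\qquad\sum_{k\in\mathbb Z^d}v_a(k)=(c_\psi+o(1))K^{d-1},\tag{6}$$

with the same $c_\psi>0$ for all $a$.

Let $p$ and $p'$ be the positive and negative parts of $v$ on the lattice, each normalized to sum to $1$. Both are even, so for large $K$ they belong to $\mathcal S_1$. By (6) at $h=0$, their normalizing constants differ by $O(K^\gamma)$. Hence

$$\max_h\Delta_h(p,p')=O(K^{-\gamma}),\qquad p(\Omega_j)=2^{1-q}+o(1),\qquad p'(\Omega_j)=0.\tag{7}$$

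Thus $\kappa(\{p\},\{p'\})=\Omega(K^\gamma)$. Fix $\epsilon<2^{-q}$ and a sufficiently small constant $\zeta$. An $\epsilon$-estimate of the energy in $\Omega_j$ distinguishes $\{p\}^\zeta$ from $\{p'\}^\zeta$. By (2), it needs $\Omega(K^\gamma/\sqrt{\log K})$ queries.

**Entries of equal magnitude.** The bound also holds when norms and samples carry no information. Let $Y$ be the Gaussian array for $p$ or $p'$, and set $Q=\operatorname{sign}(Y+\xi)/\sqrt{LN}$. Under $p$, its expected correlation at $h\ne0$ is $f(R_p(h))$, where $f(r)=\frac2\pi\arcsin(r/2)$ and $f'(r)=1/\pi+O(r^2)$. The same holds under $p'$.

Write $\mathbf 1_{\Omega_j}(k)=\sum_ha_h\chi_k(h)$, so that $|a_h|\le|\Omega_j|/N=O(1/K)$. Also $\sum_hR_p(h)^2=N\sum_kp_k^2=O(K)$, and likewise for $p'$. By (7), the expected shell energies differ by

$$\frac1\pi\big(p(\Omega_j)-p'(\Omega_j)\big)+O\Big(K^{-\gamma}\sum_h|a_h|\big(R_p(h)^2+R_{p'}(h)^2\big)\Big)=\frac{2^{1-q}}\pi+o(1).$$

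The shell energy is an average of $L$ independent variables in $[0,1]$. For $\epsilon<2^{-q}/\pi$ and a large constant $L$, an $\epsilon$-estimate therefore distinguishes the two cases. Lemma 2 with $\beta=1$ gives the same lower bound.

**Result 4 (Exponential advantage).** *Fix $d\ge2$ and $0<\epsilon<2^{-\lfloor d/2\rfloor}$. Problem 3 for the shells of $\mathbb Z_K^d$ can be solved with $O(1)$ copies of $|Q\rangle$ and $\mathrm{polylog}(MLK)$ gates. Its worst-case classical SQ query complexity is*

$$\tilde\Theta\big(K^{(d-1)/2}\big).$$

*The lower bound holds for $M=1$ and constant $L$, even if all but an arbitrarily small constant fraction of the energy lies in $\lfloor d/2\rfloor+1$ consecutive shells. For $\epsilon<2^{-\lfloor d/2\rfloor}/\pi$, it also holds under the alternative promise that all entries have equal magnitude.*

In three dimensions, deciding which of two adjacent shells holds 99% of the energy thus takes one quantum copy and $\tilde\Theta(K)$ classical queries in the worst case.

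### 2.5 Optimality of the exponents

For the pair $p,p'$ above, $T(\{p\}^\zeta,\{p'\}^\zeta)=\tilde O(\kappa(\{p\},\{p'\}))$. So the lower exponent in Result 1 is attained. To attain the upper exponent, we hide a long codeword in weak correlations, so that a guess is much cheaper to check than to find.

**The lags.** Let $q$ now be a large integer, $r=2^q-1$, $G=\mathbb F_2^{q^2}$ and $M=1$. The columns of a BCH parity-check matrix form a set $\mathcal H\subset G$ of $r$ vectors, any $2q$ of which are linearly independent.

Consider disjoint copies of the Cayley graph of $\mathcal H$. Every nonempty subgraph on at most $r^2$ vertices has a vertex of degree at most $5q$. Otherwise, at least $(4q)^q$ paths of length $q$ with distinct generators would leave one vertex. The endpoint determines the set of generators, giving at least $(4q)^q/q!>r^2$ vertices. Such a subgraph can therefore be oriented with out-degrees at most $5q$. It has at most $5q$ edges per vertex, and its adjacency matrix has norm at most $2\sqrt{5qr}$.

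**The spectra.** For $c\in\{\pm1\}^{\mathcal H}$, let $f_c(k)=\sum_hc_h\chi_k(h)$. By Hoeffding's inequality, most $c$ satisfy $\|f_c\|_\infty\le2q\sqrt r$. Among these, greedily choose a set $\mathcal C$ of at least $e^{r/10}$ vectors at pairwise Hamming distance at least $r/4$. Put

$$p_c=\frac{1+af_c}N,\qquad a=\frac1{4q\sqrt r},\qquad\zeta=\frac1{100q^2}.$$

Then $R_{p_c}(h)=ac_h$ on $\mathcal H$, and it vanishes at all other nonzero lags. If $p,p'$ are within $\zeta$ of $p_c,p_{c'}$ with $c\ne c'$, then

$$\sum_{h\in\mathcal H}c_h\big(R_p(h)-R_{p'}(h)\big)\ge\frac{ar}2-4\zeta q\sqrt r\ge\frac{\sqrt r}{12q}.$$

By Cauchy–Schwarz, every split of $\{p_c\}$ into two classes has $\kappa(\mathcal A^\zeta,\mathcal B^\zeta)\le12q\sqrt r$. We show that some split needs $r^2/\mathrm{poly}(q)$ queries.

**Queries reveal little about $c$.** Take the array $X^{p_c}$ of Lemma 3, for which $J,L=\mathrm{poly}(q)$, and rescale it to unit variance. Its covariance is $I+W$, where $\|W\|\le1/2$. The matrix $W$ is supported on the edges of $L$ copies of the Cayley graph, with entries at most $a$ in magnitude.

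Let a deterministic algorithm read a set $S$ of $T'=\lfloor r^2/q^2\rfloor$ coordinates, with values $x$. Let $W^<$ be the strictly lower triangular part of $W_S$ in query order. The graph bounds give

$$\|W_S\|_F^2\le\theta:=10qa^2T'=O(r/q^3),\qquad\|W^<\|\le2a\sqrt{5qr}\le1/8.$$

Let $\Lambda_c$ be the likelihood ratio of the transcript against independent standard Gaussians. Since $\operatorname{tr}W_S=0$ and $\|W_S\|\le1/2$,

$$\log\Lambda_c=-\tfrac12\log\det(I+W_S)+\tfrac12x^{\mathsf T}\big(I-(I+W_S)^{-1}\big)x\le\tfrac\theta2+x^{\mathsf T}W^<x.$$

Write $x=z+g$, where $z_t$ is the conditional mean of $x_t$ given $c$ and the past. The finite divergence $\mathrm{KL}=\mathbb E_c\log\Lambda_c$ is at least $\frac12\mathbb E\|z\|^2$ by the chain rule. The past determines $(W^<x)_t$, so

$$\mathbb E\,x^{\mathsf T}W^<x=\mathbb E\,z^{\mathsf T}W^<(z+g)\le\tfrac14\mathbb E\|z\|^2+2\,\mathbb E\|W^<g\|^2.$$

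Lemma 1 now gives $\mathrm{KL}\le\theta/2+\mathrm{KL}/2+16\theta\log(1+LN)$, that is, $\mathrm{KL}=O(r/q)$.

Draw $c$ uniformly from $\mathcal C$, and let $\pi$ be its posterior given the transcript. The mutual information $\mathbb E\sum_c\pi_c\log(|\mathcal C|\pi_c)$ is at most the average divergence, hence $O(r/q)$. The negative terms of this sum total at least $-1$. So atoms with $\pi_c>e^{-r/20}$ have expected total mass $O(1/q)$.

**A split that defeats every algorithm.** With probability $1-o(1)$, we have $\|x\|_\infty\le r$. Rounding $x$ to a grid of spacing $r^{-4}$, with $S$ fixed, then changes every $\Lambda_c$ and every $\pi_c$ by a factor $1+O(1/r)$. There are $\exp(O(r^2))$ pairs consisting of an ordered set $S$ and such a grid point.

Choose independent random labels $y_c\in\{\pm1\}$. For each pair, consider the sum of $y_c\pi_c$ over atoms of mass at most $2e^{-r/20}$. By Hoeffding's inequality, it exceeds $0.01$ in magnitude with probability $\exp(-\Omega(e^{r/20}))$. Some labelling therefore works for all pairs at once.

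For this labelling, every algorithm reading $T'$ entries has $\mathbb E|\sum_cy_c\pi_c|\le0.01+o(1)$. It guesses $y_c$ with probability at most $0.51$. Let $\mathcal A,\mathcal B$ be the two label classes. By Lemma 3, a $T$-query algorithm for $(\mathcal A^\zeta,\mathcal B^\zeta)$ guesses $y_c$ with probability at least $2/3-1/20$. Hence $2J(L+T)>T'$, and $T\ge r^2/\mathrm{poly}(q)$.

**Result 5 (Optimal exponents).** *Neither exponent of $\kappa$ in Result 1 can be improved. There are families with $M=1$, $\zeta\ge1/\mathrm{polylog}\,N$ and $\kappa$ superpolylogarithmic in $N$ for which $T(\mathcal A^\zeta,\mathcal B^\zeta)=\tilde O(\kappa(\mathcal A,\mathcal B))$, and others for which $T(\mathcal A^\zeta,\mathcal B^\zeta)=\tilde\Omega(\kappa(\mathcal A^\zeta,\mathcal B^\zeta)^4)$.*

## 3 Conclusion

| Task | Quantum copies | Classical SQ queries |
|---|---|---|
| Statistic satisfying Assumption 2 | $n$ | between $\kappa$ and $\kappa^4$, up to $\mathrm{poly}(n,\log N)$ (Result 2) |
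| Such a statistic of the SPOD energies alone | $n$ | $\tilde O(n^{10})$ (Result 3) |
| SPOD energies and their frequencies | $\mathrm{poly}(1/\epsilon)$ | $\tilde O(\epsilon^{-6})$ (Result 3) |
| Shell energies on $\mathbb Z_K^d$, $d\ge2$, small fixed $\epsilon$ | $O(1)$ | $\tilde\Theta(K^{(d-1)/2})$ (Result 4) |

Table 1: Worst-case costs without Fourier sparsity. The first two rows allow a constant-factor change in accuracy.

For statistics satisfying Assumption 2, two-point correlations determine the classical query cost up to a polynomial. Correlations suffice to find energy concentrated at single frequencies, which is why ordinary SPOD dequantizes. Adjacent shells can have almost identical correlations, which is why the isotropic spectrum does not.

These results have limits. The general algorithm is efficient in queries, and we make no claim about its running time. Statistics tied to a spatial basis, such as overlaps of modes with a test field, are covered only by Result 1, with its powers of $M$. As in [5], the cost of building either form of access is not counted. Finally, the hard fields are worst-case inputs, and it remains open how large $\kappa$ is on spectra produced by the Navier–Stokes equations.
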